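\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{The Limits of Clipping in Heteroscedastic Low-rank Tensor Regression at Low Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Liu, Yang and Wang analyse clipping and the Huber loss for low-rank tensor regression. They test the method on noise whose scale is the square of the regression function, and suggest that it extends to low signal-to-noise ratios. We study how far such an extension can go. The covariates are standard Gaussian, and the parameter $\A^*$ has unit norm, fixed order $d\ge2$, large dimension $p$ and Tucker rank at most $r$. The noise is conditionally centred, with conditional $L^{1+\delta}$ norm at most $\sigma\ip{\X}{\A^*}^2$, where $0<\delta\le1$. For estimation to constant accuracy we prove three results. (1) If $16\le\sigma\le df=r^d+dpr$, the minimax sample size has order $\sigma\,df\log\sigma$ for every $\delta$. It is attained by exhaustive search. (2) The clipped spectral estimator succeeds with order $\sigma^{1+1/\delta}(rp^{d/2}+r^d)$ samples. (3) If $\sigma$ is at most polynomial in $p$, then statistical query algorithms with polynomially many queries, and tests of polylogarithmic degree, need $\sigma^{1+1/\delta}p^{d/2}$ samples up to logarithms. At bounded rank, clipping matches this bound. Thus the heavy-tail phase transition is absent from the minimax sample size and present in these two models of computation. The gap can be an arbitrarily large power of $p$, even for matrices.
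\end{abstract}
\end{frontmatter}

\section{Introduction}

Regression with heavy-tailed errors is well understood when one overall moment bound is all that is known. \citet{FanLiWang} showed that the Huber loss with a diverging parameter recovers the sub-Gaussian rate under finite variance, and \citet{FanWangZhu} did so by clipping the data. With only $1+\delta$ moments, $0<\delta\le1$, \citet{Sun} found that the error decays like $n^{-\delta/(1+\delta)}$; see \citet{Tajdini} for the minimax dependence on the dimension. In terms of sample size, this phase transition says that noise $\sigma$ times larger than the signal costs every estimator a factor $\sigma^{1+1/\delta}$.

Tensor covariates bring a computational cost as well. For third-order tensors of dimension $p$ and bounded rank, the procedure of \citet{Han} uses about $p^{3/2}$ observations, and \citet{LuoZhang} proved a low-degree lower bound of about $p^{d/2}$ for order $d$. \citet{Li} made this procedure robust. They apply the higher-order singular value decomposition (HOSVD) to a clipped average, and then run gradient descent on the Huber loss. Their theorem assumes that the noise variance is at most a constant times $\|\A^*\|_F^2$. Their discussion suggests that low signal-to-noise ratios are also within reach, and their Remark~4 states the phase transition in $\delta$ with the initial value set aside. Their heteroscedastic experiments use a model that also appears in \citet{FanLiWang}. After rescaling to $\|\A^*\|_F=1$, it reads
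\begin{equation}\label{bench}
y=\ip{\X}{\A^*}+\sigma\ip{\X}{\A^*}^2\xi,
\end{equation}
with $\X$ Gaussian and $\xi$ independent of $\X$.

We ask how many observations are needed when $\sigma$ is large and only the conditional moment bound implied by \eqref{bench} is assumed. An observation with $|\ip{\X}{\A^*}|\ll1/\sigma$ usually has a response of the correct sign, however heavy the tails are. We show that an exhaustive search can locate this thin slab from $\sigma(df+\sigma)\log\sigma$ observations, where $df$ counts the parameters. This order is optimal for $16\le\sigma\le df$ and does not involve $\delta$. Clipping ignores the slab, and our guarantee for it contains the full factor $\sigma^{1+1/\delta}$. It might therefore seem that a better loss or weighting should do much better. Our main result is an admissible noise law that hides the slab. When $\sigma$ is polynomial in $p$ and the rank is bounded, it prevents statistical query algorithms and low-degree tests from improving on clipping by more than logarithms.

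The closest positive result is that of \citet{Baby}, who exploit low-noise observations when the error is Gaussian with standard deviation $|\ip{f}{x}|$. Their algorithm is efficient because the size of the errors reveals $f$. A moment bound provides no such information. The closest negative result is that of \citet{DGKLP}, for noise that is independent of the covariates and zero with probability $\alpha$. There the gap is between the powers $1/\alpha$ and $1/\alpha^2$. Computational limits have also been studied for unknown noise levels \citep{Compton}, contaminated responses \citep{DGKPX} and even link functions at high noise \citep{Defilippis}. In our model the conditional mean is exactly linear and nothing is contaminated, yet the exponent of the gap is unbounded as $\delta\to0$. Unlike the barrier of \citet{LuoZhang}, the gap persists for matrices.

Several of our tools are borrowed. Rare large responses are a standard source of heavy-tail lower bounds \citep{Devroye,Tajdini}. Hiding a direction by matching Gaussian moments is due to \citet{DKS}, and was applied to list-decodable regression by \citet{DKPPS}. Conditional Hermite coefficients are used as in \citet{Damian}, and we pass between the two computational models as in \citet{Brennan}. The new steps are a dimension-free bound on the number of plausible slabs (Lemma~\ref{lem:list}) and two noise laws that hide the slab while keeping the conditional mean and the vanishing moment bound. We use no theorem of \citet{Li}.

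Section~\ref{sec:def} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:app} returns to model \eqref{bench} and to the phase transition, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendices.

\section{Notation and definitions}\label{sec:def}

Calligraphic letters denote tensors in $(\mathbb{R}^p)^{\otimes d}$, where $d\ge2$ is fixed. The mode-$k$ matricization $\mathcal{M}_k(\A)$ has size $p\times p^{d-1}$, and $\times_k$ is the mode-$k$ product. We write $\phi$ for the standard normal density and set $\sgn(0)=0$. The positive constants $c,C$ may change from line to line. They depend only on $d$ unless stated otherwise.

\begin{definition}[Parameter set]
For $1\le r\le p$, let $\mathbb{T}_r$ be the set of tensors with $\|\A\|_F=1$ and $\operatorname{rank}\mathcal{M}_k(\A)\le r$ for all $k$. Each has the form $\mathcal{S}\times_1U_1\cdots\times_dU_d$ with $\mathcal{S}\in(\mathbb{R}^r)^{\otimes d}$ and $U_k\in\mathbb{R}^{p\times r}$. We put $df=r^d+dpr$.
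\end{definition}

\begin{definition}[Clipped HOSVD]\label{def:clip}
Let $\psi_\tau(x)=(|x|\wedge\tau)\sgn(x)$ and $\widetilde\A=\frac1n\sum_{i=1}^n\psi_\tau(y_i)\X_i$. Let $\Pi_k$ project onto the top $r$ left singular vectors of $\mathcal{M}_k(\widetilde\A)$. The clipped HOSVD is $\A^{(0)}=\widetilde\A\times_1\Pi_1\cdots\times_d\Pi_d$.
\end{definition}

This is the initial value of \citet{Li}, although we choose $\tau$ differently.

\begin{definition}[Statistical query algorithm; \citealp{Feldman}]
A statistical query (SQ) algorithm with sample size $n$ adaptively chooses measurable functions $f(\X,y)\in[0,1]$. For each one, an oracle returns an arbitrary number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu=\E f(\X,y)$.
\end{definition}

\begin{definition}[Degree of a test statistic]
A statistic has degree at most $D$ if it is a sum of functions, square integrable under the null hypothesis, each of which depends on at most $D$ observations.
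\end{definition}

This class contains all polynomials of degree $D$ in the entries of $\widetilde\A$, with any bounded function in place of $\psi_\tau$.

\section{Main result}\label{sec:main}
\subsection{Model and statistical limit}

We observe $n$ independent copies $(\X_i,y_i)$ of a pair $(\X,y)$ of the following kind.

\begin{assumption}\label{ass}
The entries of $\X$ are i.i.d.\ $\mathcal{N}(0,1)$, and $y=\ip{\X}{\A^*}+\varepsilon$ with $\A^*\in\mathbb{T}_r$. For given $\sigma\ge1$ and $\delta\in(0,1]$,
\[
\E(\varepsilon\mid\X)=0\quad\text{and}\quad
\big(\E(|\varepsilon|^{1+\delta}\mid\X)\big)^{1/(1+\delta)}\le\sigma\ip{\X}{\A^*}^2 .
\]
\end{assumption}

Model \eqref{bench} satisfies this assumption when $\E\xi=0$ and $\E|\xi|^{1+\delta}\le1$. Throughout,
\[
u=\ip{\X}{\A^*},\qquad \nu=1+1/\delta .
\]

Our first estimator uses only the signs of the responses. For a unit tensor $\B$ and a width $w>0$, let
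\[
f_\B(\X)=\sgn\ip{\X}{\B}\cdot1\{|\ip{\X}{\B}|\le w\}.
\]
For unit tensors $\B\ne\B'$ and $h>0$, let
\[
E(\B,\B')=\big\{\X:\ |\ip{\X}{\B+\B'}|\le h\|\B+\B'\|_F,\ \ 4h\le|\ip{\X}{\B-\B'}|\le6h\big\}.
\]
On this set both candidates predict a small response, and their predictions have opposite signs. Algorithm~\ref{alg} lists the candidates that predict signs well inside their own slab. It then compares them in pairs, in the manner of \citet{DevroyeLugosi}.

\begin{algorithm}[htb]
\caption{Slab search}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The sample, split into halves $I_1$ and $I_2$; the rank $r$; the level $\sigma$.
\STATE Put $h=1/(50\sigma)$, $w=h/400$ and $\mu=\Pp(|\mathcal{N}(0,1)|\le w)$.
\STATE Keep every $\B\in\mathbb{T}_r$ with $|I_1|^{-1}\sum_{i\in I_1}\sgn(y_i)f_\B(\X_i)\ge\mu/2$.
\STATE Let $\mathbb{L}$ be a maximal set of kept tensors with pairwise distances at least $40w$.
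\STATE For $\B\neq\B'$ in $\mathbb{L}$, put $V(\B,\B')=\sum_{i\in I_2:\,\X_i\in E(\B,\B')}\sgn(y_i)\sgn\ip{\X_i}{\B-\B'}$.
\ENSURE Any $\widehat\A\in\mathbb{L}$ with $V(\widehat\A,\B')>0$ for all $\B'\in\mathbb{L}$ at distance at least $2h$ from it, or $0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stat}
Let $\sigma\ge16$ and $\delta\in(0,1]$. The constants below depend only on $d$.
\begin{enumerate}[label=(\arabic*)]
\item Under Assumption~\ref{ass}, if $t\ge1$ and $n\ge C\{\sigma(df+\sigma)\log\sigma+\sigma^2t\}$, then Algorithm~\ref{alg} satisfies $\|\widehat\A-\A^*\|_F\le1/(20\sigma)$ with probability at least $1-e^{-t}$.
\item If $p\ge C$ and $n\le c\,(\sigma\,df\log\sigma+\sigma^2/\log\sigma)$, then for every estimator $\widehat\A$ there is a law satisfying Assumption~\ref{ass} under which $\Pp(\|\widehat\A-\A^*\|_F>1/2)\ge1/3$.
\end{enumerate}
\end{theorem}

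\begin{remark}
For $\sigma\le df$ the two bounds match, including the logarithm. Within a constant factor of $n=\sigma\,df\log\sigma$, the error drops from a constant to at most $1/(20\sigma)$. For larger $\sigma$ the bounds differ by a factor of order at most $\log^2\sigma$. Step~2 of the algorithm is an exhaustive search.
\end{remark}

\subsection{Clipping and the computational limit}

The next result extends the initial value of \citet{Li} to low signal-to-noise ratios and to infinite variance. It needs no condition on the singular values of $\A^*$.

\begin{theorem}\label{thm:clip}
Under Assumption~\ref{ass}, if $\tau\ge\sigma^\nu$ and $n\ge\tau(rp^{d/2}+r^d)$, then
\[
\E\|\A^{(0)}-\A^*\|_F\le C\,\frac{\sigma^{1+\delta}}{\tau^\delta}+C\sqrt{\frac{\tau(rp^{d/2}+r^d)}{n}} .
\]
In particular, for each $\epsilon>0$, a suitable $\tau\asymp\sigma^\nu$ gives expected error at most $\epsilon$ once $n\ge C(d,\delta,\epsilon)\,\sigma^\nu(rp^{d/2}+r^d)$.
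\end{theorem}

For the lower bound, let $\A^*=a_1\otimes\cdots\otimes a_d$ with independent uniform unit vectors $a_k$. This tensor lies in every $\mathbb{T}_r$. Given a conditional law of $y$ given $u$, let $P_{\A^*}$ be the resulting law of $(\X,y)$. Let $Q$ be the product of its two marginals, which does not depend on $\A^*$. We write $\mathbb{P}=\E_{\A^*}P_{\A^*}^{\otimes n}$ for the alternative and $\mathbb{Q}=Q^{\otimes n}$ for the null hypothesis.

\begin{theorem}\label{thm:comp}
Fix $a>0$ and $\delta\in(0,1]$. There is a constant $C=C(d,a,\delta)$ with the following property. For $p\ge20$ and $1\le\sigma\le p^a$, there is a conditional law of $y$ given $u$ that satisfies Assumption~\ref{ass}, such that for every even $D\in[2,\sqrt p]$, with
\[
\chi=\frac{C\,n\,D^{d/2}}{\sigma^\nu p^{d/2}},
\]
the following hold.
\begin{enumerate}[label=(\arabic*)]
\item If $\chi\le1$, there is a valid oracle against which every SQ algorithm with sample size $n$ and $T$ queries has $\Pp(\|\widehat\A-\A^*\|_F\le1/2)\le T2^{-D}+2p^{-d}$.
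\item If $\chi\le D$, every statistic $F$ of degree at most $D$ satisfies
\[
(\E_{\mathbb{P}}F-\E_{\mathbb{Q}}F)^2\le(\chi/D)\Var_{\mathbb{Q}}(F).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With polynomially many queries we may take $D\asymp\log p$. Part (1) then forces $n\gtrsim\sigma^\nu(p/\log p)^{d/2}$. At bounded rank this is the sample size of Theorem~\ref{thm:clip} up to the logarithm. Saving any fixed power of $p$ requires $\exp(p^{\Omega(1)})$ queries. For $d=2$, the threshold in part (2) has no logarithmic loss.
\end{remark}

\begin{remark}
Part (2) concerns testing, which is no harder than estimation here. Given $\widehat\A$, average $\psi_\tau(y)\ip{\X}{\widehat\A}/\|\widehat\A\|_F$ over $n'$ fresh observations, with $\tau$ a large multiple of $\sigma^\nu$. By \eqref{clipmom} below, the variance is $O(\tau/n')$. The mean is zero under $Q$, and at least $1/2$ under $P_{\A^*}$ when $\|\widehat\A-\A^*\|_F\le1/2$. So $O(\sigma^\nu)$ further observations turn an estimator into a test.
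\end{remark}

\section{Applications}\label{sec:app}
\subsection{The simulation model}

The noise in Theorem~\ref{thm:comp} is specially constructed. Under finite variance, and for a smaller range of $\sigma$, the same bound holds for model \eqref{bench} itself.

\begin{theorem}\label{thm:bench}
In model \eqref{bench}, let $\E\xi=0$ and $\E\xi^2\le1$, and let $\xi$ have an absolutely continuous density with finite Fisher information $I$. Let $p\ge20$, let $D\in[2,\sqrt p]$ be even, and suppose $1\le\sigma^2\le(p/D)^{d/2}$. Then both conclusions of Theorem~\ref{thm:comp} hold with $\nu=2$ and $C=C(d,I)$.
\end{theorem}

This covers the rescaled $t_{2.1}$ noise used by \citet{Li}. It also covers rescaled Gaussian noise, so in this range of $\sigma$ further moments do not lower the exponent $2$.

\subsection{Phase transition phenomenon}

Take $r$ bounded and $\sigma=p^a$ with $0<a\le1$. Up to logarithms, the minimax sample size is $p^{1+a}$, while Theorems~\ref{thm:clip} and~\ref{thm:comp} meet at $p^{d/2+a(1+1/\delta)}$. Table~\ref{tab} gives examples.

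\begin{table}[htb]
\centering
\caption{Sample sizes, up to logarithms, for $\sigma=\sqrt p$ and bounded rank.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $\delta=1$ & $\delta=1/2$ & $\delta=1/10$\\
\midrule
Minimax, any $d$ & $p^{3/2}$ & $p^{3/2}$ & $p^{3/2}$\\
Clipping and Theorem~\ref{thm:comp}, $d=2$ & $p^{2}$ & $p^{5/2}$ & $p^{13/2}$\\
Clipping and Theorem~\ref{thm:comp}, $d=3$ & $p^{5/2}$ & $p^{3}$ & $p^{7}$\\
\bottomrule
\end{tabular}
\end{table}

The proof of Theorem~\ref{thm:stat}(1) uses only the bound $\E(|\varepsilon|\mid\X)\le\sigma u^2$. Under this weaker condition, $O(p^{1+a}\log p)$ observations therefore still suffice. By Theorem~\ref{thm:comp} with small $\delta$, no SQ algorithm with polynomial sample size and polynomially many queries then succeeds.

\section{Discussion}\label{sec:disc}

Under Assumption~\ref{ass}, clipping extends to low signal-to-noise ratios at the cost of a factor $\sigma^{1+1/\delta}$. Statistically most of this cost can be avoided, but for polynomial $\sigma$ it cannot be avoided by SQ algorithms or low-degree tests. These are restricted models of computation, and we do not claim a lower bound for all polynomial-time algorithms. For $\delta<1$, the lower bound concerns the worst noise in the moment class and is not claimed for the product form \eqref{bench}. We have not determined the computational dependence on a growing rank, or the exact logarithm when $\sigma>df$. The upper bounds use Gaussian covariates, a known $\sigma$ and the normalization $\|\A^*\|_F=1$, and it would be useful to relax these conditions.

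\appendix
\section{Proof of Theorem \ref{thm:stat}}

\subsection*{Part (1)}

The noise may imitate many false slabs. The following lemma limits their number in every dimension.

\begin{lemma}\label{lem:list}
Let $0<w\le1$ and $\mu=\Pp(|\mathcal{N}(0,1)|\le w)$, and let $G$ be a measurable function with $|G|\le1$. Let $\mathbb{L}$ be a set of unit tensors with pairwise distances at least $40w$, such that $\E[G(\X)f_\B(\X)]\ge\mu/4$ for all $\B\in\mathbb{L}$. Then $|\mathbb{L}|\le2000/w^2$.
\end{lemma}

\begin{proof}
We have $w/2\le\mu\le w$, and $\mathbb{L}$ is finite by compactness. Take distinct $\B,\B'\in\mathbb{L}$, and put $\rho=\ip{\B}{\B'}$ and $\theta=\|\B-\B'\|_F$. If $\rho=-1$, then $\E f_\B f_{\B'}\le0$. Otherwise, with $\phi_\rho$ the bivariate normal density,
\[
\E f_\B f_{\B'}=2\int_0^w\!\!\int_0^w\phi_\rho(x,x')\big(1-e^{-2\rho xx'/(1-\rho^2)}\big)\,dx\,dx' .
\]
This is nonpositive for $\rho\le0$. For $\rho>0$ it is at most $w^4/\{2\pi(1-\rho^2)^{3/2}\}$, and $1-\rho^2\ge\theta^2/2$. In every case,
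\begin{equation}\label{kernel}
\E f_\B f_{\B'}\le w^4/\theta^3\le w^2/(1600\,\theta).
\end{equation}

Among closed balls with centre $\B_0\in\mathbb{L}$ and radius $R\ge w$, choose one that maximizes the number of points of $\mathbb{L}$ in it divided by $R^2$. Let $\mathbb{L}_0$ be the set of these points, and let $N=|\mathbb{L}_0|$. By maximality and separation, for every $s>0$ each point of $\mathbb{L}$ has at most $Ns^2/R^2$ other points within distance $s$. Hence, for $\B\in\mathbb{L}_0$,
\[
\sum_{\B'\in\mathbb{L}_0\setminus\{\B\}}\frac1{\|\B-\B'\|_F}\le\int_0^\infty N\min\{1,s^2/R^2\}\frac{ds}{s^2}=\frac{2N}{R}.
\]
By \eqref{kernel}, the average $F=N^{-1}\sum_{\B\in\mathbb{L}_0}f_\B$ satisfies $\E F^2\le w/N+w^2/(800R)$.

Let $\Omega=\{|\ip{\X}{\B_0}|\le3R\}$, so that $\Pp(\Omega)\le3R$. For $\B\in\mathbb{L}_0$, write $\ip{\X}{\B_0}=\rho\ip{\X}{\B}+\sqrt{1-\rho^2}\,Z$. Here $Z$ is standard normal and independent of $\ip{\X}{\B}$, and $\sqrt{1-\rho^2}\le R$. If $f_\B\ne0$ outside $\Omega$, then $|Z|>2$. Therefore $\E|F|1_{\Omega^c}\le\mu/20$.

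Since $\E|F|\ge\E GF\ge\mu/4$, the Cauchy--Schwarz inequality gives
\[
\frac{w^2}{100}\le\Big(\frac\mu5\Big)^2\le\Pp(\Omega)\,\E F^2\le\frac{3Rw}{N}+\frac{3w^2}{800}.
\]
Thus $N\le480R/w$. Comparison with a ball of radius $2$ yields $|\mathbb{L}|\le4N/R^2\le2000/w^2$.
\end{proof}

\noindent\emph{Step 1: the list.} By Markov's inequality,
\begin{equation}\label{sign}
\Pp(\sgn y\ne\sgn u\mid\X)\le\Pp(|\varepsilon|\ge|u|\mid\X)\le\sigma|u| .
\end{equation}
Hence $S(\B)=\E[\sgn(y)f_\B(\X)]$ satisfies $S(\A^*)\ge(1-2\sigma w)\mu\ge3\mu/4$.

Consider the events $\{\sgn(y)f_\B(\X)=1\}$ and $\{\sgn(y)f_\B(\X)=-1\}$ for $\B\in\mathbb{T}_r$. Each has probability at most $\mu$. Membership of a given observation is determined by the signs of three polynomials of degree $d+1$ in the $df$ Tucker parameters. Such a class has VC dimension at most $C\,df$ \citep{Goldberg}.

We use the relative deviation bound of \citet{LLS} in the following form. If a class has VC dimension $v$ and its events have probability at most $\mu\le1/2$, then $C(v\log(1/\mu)+t)/\mu$ observations estimate all these probabilities within $\mu/8$, with probability at least $1-e^{-t}/2$. On that event, every empirical score in line~2 is within $\mu/4$ of $S(\B)$. So $\A^*$ is kept, and every kept tensor has $S(\B)\ge\mu/4$. Lemma~\ref{lem:list} with $G=\E(\sgn y\mid\X)$ gives $|\mathbb{L}|\le C\sigma^2$. By maximality, some $\B\in\mathbb{L}$ has $\|\B-\A^*\|_F\le40w=h/10$.

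\medskip\noindent\emph{Step 2: the comparisons.} Condition on the first half of the sample. Fix this $\B$ and any $\B'\in\mathbb{L}$ with $\|\B-\B'\|_F\ge2h$. Put $z_\pm=\ip{\X}{\B\pm\B'}/\|\B\pm\B'\|_F$. These are independent standard normals, except that we set $z_+=0$ if $\B'=-\B$. The event $E=E(\B,\B')$ says that $|z_+|\le h$ and that $|z_-|$ lies in a certain subinterval of $[0,3]$ of length at least $h$. Thus $\Pp(E)\ge ch^2$. On $E$, the number $\ip{\X}{\B}$ has the sign of $z_-$ and absolute value in $[h,4h]$.

Split $\A^*-\B$ into its components in and orthogonal to the span of $\B,\B'$. Since $z_+^2+z_-^2\le10$ on $E$,
\[
\E\big(\ip{\X}{\A^*-\B}^2\mid E\big)\le10\|\A^*-\B\|_F^2\le h^2/10 .
\]
With conditional probability at least $9/10$, therefore, $u$ has the sign of $z_-$ and $|u|\le5h$. By \eqref{sign}, $\Pp(\sgn y\ne\sgn z_-\mid E)\le1/10+5\sigma h=1/5$.

Each observation in $I_2$ thus contributes to $V(\B,\B')$ a variable in $[-1,1]$ with mean at least $\frac35\Pp(E)$ and second moment at most $\Pp(E)$. Bernstein's inequality gives $\Pp(V(\B,\B')\le0)\le e^{-cnh^2}$. A union bound over $\mathbb{L}$ shows that $\B$ is an admissible output with probability at least $1-e^{-t}/2$. Since $V$ is antisymmetric, every admissible output is then within $2h$ of $\B$. Its error is at most $2.1h\le1/(20\sigma)$. \qed

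\subsection*{Part (2)}

By Jensen's inequality it suffices to construct laws that satisfy Assumption~\ref{ass} with $\delta=1$. We treat the two terms of the bound separately. In this part,
\[
h=2/\sigma\le1/8,\qquad\omega(u)=\min\{1,h^2/u^2\},\qquad\text{so that}\quad\int\omega(u)\,du=4h .
\]

\noindent\emph{Step 1: the term $\sigma^2/\log\sigma$.} Take orthogonal $\A_1,\A_2\in\mathbb{T}_1$ and put $u_j=\ip{\X}{\A_j}$. Let $b$ be whichever of $u_1,u_2$ is smaller in absolute value. Under hypothesis $j$, let $y=b+(u_j-b)/\omega(u_j)$ with probability $\omega(u_j)$, and let $y=b$ otherwise. The conditional mean is $u_j$. The conditional variance is
\[
(u_j-b)^2\big(1/\omega(u_j)-1\big)\le4u_j^4/h^2=\sigma^2u_j^4 .
\]
The event $y\ne b$ requires $|u_{3-j}|\le|u_j|$, so its probability is at most $\E[|u_j|\omega(u_j)]\le Ch^2\log(1/h)$. For $n\le c\sigma^2/\log\sigma$, the two laws of the sample are within $1/3$ in total variation. As $\|\A_1-\A_2\|_F>1$, one of the two error probabilities is at least $1/3$.

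\medskip\noindent\emph{Step 2: a noise law for the term $\sigma\,df\log\sigma$.} Put $z=1+|y|/h$ and $g_0(y)=\frac3{2h}z^{-4}$. This density has mean $0$ and variance $h^2$. Let $J(u)=u/\omega(u)$, and let $s_u$ be the uniform density on the interval with centre $J(u)$ and length $|J(u)|\min\{1,|u|/h\}$. Given $u\neq0$, let $y$ have density
\[
k_u=\omega(u)s_u+(1-\omega(u))g_0 .
\]
The mean is $u$. The variance equals $u^4/(12h^2)$ for $|u|\le h$, and is at most $\frac{13}{12}u^4/h^2+h^2\le\sigma^2u^4$ for $|u|>h$. So Assumption~\ref{ass} holds.

Let $f(y)=\int\omega(u)s_u(y)\,du$. We claim that
\begin{equation}\label{fbound}
f(y)\le Cz^{-4/3}.
\end{equation}
If $|u|\le h$ and $s_u(y)>0$, then $|y|\le3h/2$, $\frac23|y|\le|u|\le2|y|$ and $|u-y|\le2y^2/h$. The integrand is $h/u^2$, so these $u$ contribute at most $9\cdot1\{|y|\le3h/2\}$. If $|u|>h$ and $s_u(y)>0$, then $|u|\ge chz^{1/3}$ and the integrand is $h^4/|u|^5$. This proves \eqref{fbound}.

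Let $Q_0$ be the law under which $y$ is independent of the Gaussian $\X$ and has density $g=(1-4h)g_0+f$. Direct substitution gives $\KL(s_u\|g_0)\le C(1+|\log(|u|/h)|)$. By convexity, for every unit tensor $\A$,
\begin{equation}\label{klbound}
\KL(P_\A\|Q_0)\le\log\frac1{1-4h}+\E\big[\omega(u)\KL(s_u\|g_0)\big]\le Ch .
\end{equation}

Now let $\A,\A'$ be unit tensors with $\theta=(1-\ip{\A}{\A'}^2)^{1/2}>0$. The pair $(u,u')=(\ip{\X}{\A},\ip{\X}{\A'})$ has density at most $\theta^{-1}e^{-(u^2+u'^2)/4}$. Moreover, $\int|k_u-g|\,e^{-u^2/4}du\le C(f+hg_0)$ for each $y$. Hence
\begin{align}
\E_{Q_0}\Big[\frac{dP_\A}{dQ_0}\frac{dP_{\A'}}{dQ_0}\Big]-1
&=\E\int\frac{(k_u-g)(k_{u'}-g)}{g}\,dy\notag\\
&\le\frac C\theta\int\frac{f^2+h^2g_0^2}{g}\,dy\le\frac{Ch^{10/9}}{\theta}.\label{corr}
\end{align}
For the last step, use $g\ge g_0/2$ and $g\ge f^{8/9}(g_0/2)^{1/9}$. With \eqref{fbound}, the second inequality gives $f^2/g\le Ch^{1/9}z^{-28/27}$, whose integral is $Ch^{10/9}$.

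\medskip\noindent\emph{Step 3: a truncated second moment.} The set $\mathbb{T}_r$ contains the unit spheres of two linear spaces, namely $(\mathbb{R}^r)^{\otimes d}$ and $\{\sum_{j\le r}v_j\otimes e_j^{\otimes(d-1)}:v_j\in\mathbb{R}^p\}$. Use the larger one, whose dimension is $m\ge\max\{p,df/(d+1)\}$.

If $\rho$ is the inner product of two independent uniform points of this sphere, then $1-\rho^2$ has the $\operatorname{Beta}(\frac{m-1}2,\frac12)$ law. So $\Pp(\sqrt{1-\rho^2}\le\theta)\le\theta^{m-1}$, and in particular $\Pp(\rho\ge1/2)\le e^{-(m-1)/7}$. Draw $N=\lfloor\frac12h^{-(m-1)/36}\rfloor$ such points. By the union bound and Markov's inequality, some outcome $\A_1,\dots,\A_N$ has both of the following properties:
\begin{itemize}
\item every pair has $\sqrt{1-\rho^2}\ge h^{1/18}$;
\item at most $2N^2e^{-(m-1)/7}$ ordered pairs of distinct points have $\rho\ge1/2$.
\end{itemize}
For $p\ge C$ we have $\log N\ge cm\log\sigma$.

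Let $n\le c_1m\sigma\log\sigma$ with $c_1$ small. Put $L_j=dP_{\A_j}^{\otimes n}/dQ_0^{\otimes n}$ and $\widetilde L_j=L_j1\{L_j\le\sqrt N\}$. Under $P_{\A_j}^{\otimes n}$, \eqref{klbound} gives $\E(\log L_j)_+\le Cnh+1$. So $L_j>\sqrt N$ has probability at most $1/4$. By \eqref{corr}, for $j\ne k$,
\[
\E_{Q_0^{\otimes n}}L_jL_k\le\exp(Cnh^{19/18})\le e^{m/16}.
\]
The average success probability of any estimator is at most $1/4+\E_{Q_0^{\otimes n}}W$, where
\[
W=\frac1N\sum_j\widetilde L_j1\{\|\widehat\A-\A_j\|_F\le1/2\}.
\]
Two points within $1/2$ of $\widehat\A$ have inner product at least $1/2$. Expanding the square therefore gives
\[
\E_{Q_0^{\otimes n}}W^2\le N^{-1/2}+2e^{-(m-1)/7+m/16}\le1/16
\]
for $p\ge C$. The average success probability is thus at most $1/2$. \qed

\section{Proof of Theorem \ref{thm:clip}}

\noindent\emph{Step 1: bias and linear terms.} Assumption~\ref{ass} gives $\E(|y|^{1+\delta}\mid\X)\le\sigma^{1+\delta}(1+|u|)^4$. Since $\sigma^{1+\delta}\le\tau^\delta$,
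\begin{equation}\label{clipmom}
\begin{aligned}
\E(|y-\psi_\tau(y)|\mid\X)&\le\sigma^{1+\delta}\tau^{-\delta}(1+|u|)^4,\\
\E(\psi_\tau(y)^2\mid\X)&\le\tau(1+|u|)^4 .
\end{aligned}
\end{equation}
Write $\bar\A=\E\widetilde\A$, $\mathcal{Z}=\widetilde\A-\bar\A$ and $N=n/\tau\ge df/d$. As $\E[y\X]=\A^*$, testing against unit tensors shows that
\[
b:=\|\bar\A-\A^*\|_F\le C\sigma^{1+\delta}\tau^{-\delta}\le C .
\]
For $\|\mathcal{T}\|_F\le1$ and $k\ge2$, \eqref{clipmom} yields $\E|\psi_\tau(y)\ip{\X}{\mathcal{T}}|^k\le k!\,C^k\tau^{k-1}$. By Bernstein's inequality, the maximum of $|\ip{\mathcal{Z}}{\mathcal{T}}|$ over $e^s$ such tensors has expectation at most $C\sqrt{s/N}$ whenever $1\le s\le CN$.

The supremum of an $l$-linear form over a product of unit balls is at most twice its maximum over $1/(2l)$-nets of those balls. Apply this to the core and factors of a Tucker decomposition, with the Frobenius and operator norms respectively. Apply it also to a pair of vectors in $\mathbb{R}^p$. For every fixed $p^{d-1}\times p$ matrix $H$ we obtain
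\begin{equation}\label{nets}
\E\sup_{\mathcal{T}\in\mathbb{T}_r}\ip{\mathcal{Z}}{\mathcal{T}}\le C\sqrt{\frac{df}N},\qquad
\E\|\mathcal{M}_k(\mathcal{Z})H\|_\op\le C\|H\|_\op\sqrt{\frac pN}.
\end{equation}

\noindent\emph{Step 2: the Gram matrix.} Fix a mode $k$, and write $Z,X_i,\bar A$ for the matricizations. Put $\psi_i=\psi_\tau(y_i)$, $W_i=\psi_iX_i-\bar A$ and
\[
\vartheta=\frac{p^{d-1}}{n^2}\sum_i\psi_i^2,\qquad\Gamma=\|ZZ^\top-\vartheta I_p\|_\op .
\]
Then $\E\vartheta\le Cp^{d-1}/N$. The standard Gaussian bounds $\E\|X_iX_i^\top-p^{d-1}I_p\|_\op^2\le Cp^d$ and $\E\|X_i\|_\op^2\le Cp^{d-1}$ \citep[Chapter 4]{Vershynin}, with \eqref{clipmom} and the Cauchy--Schwarz inequality, give
\[
\E\|W_iW_i^\top-p^{d-1}\psi_i^2I_p\|_\op\le C\tau p^{d/2}.
\]

For the off-diagonal terms we use the usual decoupling argument. The sum $\sum_{i\ne j}W_iW_j^\top$ is four times the average of $\sum_{i\in S,j\notin S}W_iW_j^\top$ over all subsets $S$. Replace the second factors by independent copies, and restore the missing centred terms by Jensen's inequality. This gives $\E\|n^{-2}\sum_{i\ne j}W_iW_j^\top\|_\op\le4\E\|ZZ'^\top\|_\op$, where $Z'$ is an independent copy of $Z$.

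By \eqref{nets} and $\E\|Z'\|_\op^2\le\E\vartheta+\E\Gamma$,
\[
\E\Gamma\le\frac{Cp^{d/2}}N+C\sqrt{\frac pN}\sqrt{\frac{p^{d-1}}N+\E\Gamma}.
\]
Since $\E\Gamma<\infty$ and $d\ge2$, it follows that $\E\Gamma\le Cp^{d/2}/N$.

\medskip\noindent\emph{Step 3: the projections.} Let $\Pi^*$ be a rank-$r$ orthogonal projection that fixes $\mathcal{M}_k(\A^*)$. Put $\Delta=\Pi_k-\Pi^*$ and $x_k=\|(I_p-\Pi_k)\bar A\|_F$. Then $\Delta$ has trace zero, and its rank and nuclear norm are at most $2r$. Also $\|\Delta\bar A\|_F\le b+x_k$.

Let $H$ have $p$ orthonormal columns whose span contains the rows of $\bar A$, and put $\zeta=\sqrt{2r}\|ZH\|_\op$. By the definition of $\Pi_k$,
\[
0\le\operatorname{tr}\big(\Delta(\bar A+Z)(\bar A+Z)^\top\big)\le b^2-x_k^2+2(b+x_k)\zeta+2r\Gamma .
\]
Hence $x_k\le b+2\zeta+\sqrt{2r\Gamma}$, so $\E x_k\le b+C\sqrt{rp^{d/2}/N}$. Finally,
\[
\|\A^{(0)}-\A^*\|_F\le\sup_{\mathcal{T}\in\mathbb{T}_r}\ip{\mathcal{Z}}{\mathcal{T}}+\sum_{k=1}^dx_k+b .
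\]
Taking expectations and using \eqref{nets} completes the proof. \qed

\section{Proofs of Theorems \ref{thm:comp} and \ref{thm:bench}}

Let $H_k$ be the orthonormal Hermite polynomials. For a conditional law of $y$ given $u\sim\mathcal{N}(0,1)$, define
\[
\zeta_k(y)=\E(H_k(u)\mid y),\qquad\lambda_k=\E\zeta_k(y)^2\le1,\qquad R(x)=\sum_{k\ge1}\lambda_kx^k .
\]
Let $\rho$ be the inner product of two independent copies of the random rank-one tensor $\A^*$. Put $\varrho_j=(\E R(|\rho|)^j)^{1/j}$.

\begin{lemma}\label{lem:hide}
For every integer $K\ge1$ there is a constant $C=C(K,\delta)$ with the following property. For every $\sigma\ge1$, some conditional law satisfying Assumption~\ref{ass} has $\lambda_k\le C\sigma^{-\nu}$ for all $1\le k\le K$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$ and $\delta$. For bounded $\sigma$ we can take $y=u$, so assume that $\sigma$ is large. Put $q=1+\delta$, and note that $\nu(q-1)=q$.

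\emph{Decoys.} All norms on the polynomials of degree at most $K$ are equivalent. So there is $\Lambda\ge1$ such that every such polynomial $U$ with $\max_{0\le j\le K}|\int_1^2U(u)u^j\phi(u)\,du|\le2$ satisfies $|U|\le\Lambda$ on $[1,2]$. Put $\eta=1/\Lambda$. For $t\in[-1,1]$, let $U_t$ be the unique polynomial of degree at most $K$ with
\[
\int_1^2U_t(u)u^j\phi(u)\,du=\Lambda\int_{-\eta}^\eta u^j\phi(u)\,du-t^j,\qquad0\le j\le K .
\]
The right side is at most $2$ in absolute value. Therefore
\[
m_t(u)=\Lambda1\{|u|\ge\eta\}+U_t(u)1\{1\le u\le2\}
\]
takes values in $[0,2\Lambda]$ and vanishes for $|u|<\eta$. By construction,
\begin{equation}\label{match}
t^j+\int u^jm_t(u)\phi(u)\,du=\Lambda\int u^j\phi(u)\,du,\qquad0\le j\le K .
\end{equation}

\emph{The noise law.} For a small $h<\eta$, put $\omega(t)=\min\{1,(h/|t|)^\nu\}$, $J(t)=t/\omega(t)$ and
\[
b(u)=u1\{|u|>1\}-\int_{-1}^1t\,m_t(u)\phi(t)\,dt .
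\]
Then $b(u)=0$ for $|u|<\eta$, and $|b(u)|\le|u|+2\Lambda$. Given $u$, exactly one of the following four cases occurs.
\begin{enumerate}[label=(\alph*)]
\item With probability $\omega(u)1\{|u|\le1\}$, set $t=u$ and $y=J(t)$.
\item With sub-probability density $m_t(u)\omega(t)\phi(t)$ in $t\in[-1,1]$, draw $t$ and set $y=J(t)$.
\item With probability $h^\nu1\{|u|\ge\eta\}$, set $y=h^{-\nu}b(u)$.
\item Otherwise, set $y=0$.
\end{enumerate}
For $|u|<\eta$, only (a) and (d) occur. For $|u|\ge\eta$, the first three cases have total probability at most $(h/\eta)^\nu+4\Lambda h+h^\nu$. For small $h$ the law is therefore well defined, and (d) has overall probability at least $1/2$. The contributions of (a), (b) and (c) to the conditional mean add up to $u$.

\emph{The moment bound.} If $|u|\le h$, then $y=u$. For $|t|\le1$ we have $\omega(t)|J(t)|^q=|t|^q\max\{1,|t|/h\}^q\le h^{-q}$. Hence, for $|u|>h$,
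\[
\E(|y|^q\mid u)\le(u^2/h)^q+1\{|u|\ge\eta\}\big(2\Lambda+|b(u)|^q\big)h^{-q}\le(Cu^2/h)^q .
\]
Also $|u|\le u^2/h$ in this range. So the conditional $L^q$ norm of $y-u$ is at most $C_0u^2/h$ for all $u$, with $C_0$ independent of $h$. We take $h=C_0/\sigma$.

\emph{The Hermite coefficients.} Let a record $Y$ consist of $t$ in cases (a) and (b), without saying which of the two occurred. In case (c) it consists of the label (c) and the value $u$, and in case (d) of the label (d) alone. Since $y$ is a function of $Y$, Jensen's inequality gives $\lambda_k\le\E[\E(H_k(u)\mid Y)^2]$.

Let $1\le k\le K$. On the union of (a) and (b), the conditional law of $u$ given $t$ is proportional to a unit mass at $t$ plus $m_t(u)\phi(u)\,du$. By \eqref{match}, $\E(H_k(u)\mid Y)=0$ there. Case (c) contributes $\E[H_k(u)^21_{(c)}]\le h^\nu$. Since $\E H_k(u)=0$, we have $|\E H_k(u)1_{(d)}|=|\E H_k(u)1_{(c)}|\le h^\nu$. So case (d) contributes at most $2h^{2\nu}$, and $\lambda_k\le3h^\nu$.
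\end{proof}

\begin{lemma}\label{lem:mom}
If $\lambda_k\le\lambda$ for $1\le k\le K$ and $p\ge20$, then for integers $1\le j\le\sqrt p$,
\[
\varrho_j\le C(d,K)\,(j/p)^{d/2}\big(\lambda+(j/p)^{dK/2}\big).
\]
\end{lemma}

\begin{proof}
We have $\rho=\rho_1\cdots\rho_d$, where the $\rho_k$ are independent copies of one coordinate of a uniform unit vector in $\mathbb{R}^p$. For even $s$, $\E\rho_1^s\le(s-1)!!\,p^{-s/2}$. Hence $\|\rho\|_{L^s}\le(s/p)^{d/2}$ for every integer $s\ge1$. For integers $s\le(p-2)/2$, the Beta law of $1-\rho_1^2$ gives
\[
\E(1-\rho_1^2)^{-s}=\prod_{i=1}^s\frac{p-2i}{p-1-2i}\le2^s .
\]
This applies to $s=2j$, so $\|(1-|\rho|)^{-1}\|_{L^{2j}}\le4$. Now use $R(x)\le K\lambda x+x^{K+1}/(1-x)$. The Minkowski and Cauchy--Schwarz inequalities give $\varrho_j\le K\lambda\|\rho\|_{L^j}+4\|\rho\|_{L^{2j(K+1)}}^{K+1}$, which is the claim.
\end{proof}

The law $P_\A$ from Lemma~\ref{lem:hide} has no density with respect to $Q$. The next lemma shows that averaging over $\A$ removes this difficulty. See \citet{DKRS} for a related treatment of singular laws.

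\begin{lemma}\label{lem:dens}
If $\varrho_j<\infty$, the signed measure $\E_\A(P_\A-Q)^{\otimes j}$ has a density $g_j$ with respect to $Q^{\otimes j}$, and $\E_{Q^{\otimes j}}g_j^2\le\varrho_j^j$. This density integrates to zero in each of its $j$ arguments.
\end{lemma}

\begin{proof}
Let $H_\alpha(\X)$ be the orthonormal multivariate Hermite polynomials, and put $c_\alpha(\A)=\sqrt{|\alpha|!/\alpha!}\,\A^\alpha$. The Hermite addition formula and the multinomial theorem give
\[
\E_{P_\A}(H_\alpha(\X)\mid y)=c_\alpha(\A)\zeta_{|\alpha|}(y),\qquad
\sum_{|\alpha|=k}c_\alpha(\A)c_\alpha(\A')=\ip{\A}{\A'}^k .
\]
Define
\[
g_j=\sum_{\alpha_1,\dots,\alpha_j\ne0}\E_\A\Big[\prod_{i=1}^jc_{\alpha_i}(\A)\Big]\prod_{i=1}^j\zeta_{|\alpha_i|}(y_i)H_{\alpha_i}(\X_i).
\]
The terms are orthogonal under $Q^{\otimes j}$, and each is centred in every argument. Their squared norms add up to
\[
\sum_{k_1,\dots,k_j\ge1}\lambda_{k_1}\cdots\lambda_{k_j}\E\rho^{k_1+\dots+k_j}\le\varrho_j^j,
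\]
so the series converges in $L^2$.

The measures $g_j\,dQ^{\otimes j}$ and $\E_\A(P_\A-Q)^{\otimes j}$ give the same integral to any polynomial in the covariates times any bounded function of the responses. Their total variation measures integrate $\exp(s\sum_i\|\X_i\|_F)$ for every $s$. Expanding the Fourier transform in the covariates as a power series therefore shows that the two measures are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Use Lemma~\ref{lem:hide} with $K=\lceil2a\nu\rceil$. For $j\le\sqrt p$ we have $(j/p)^{dK/2}\le p^{-K/2}\le\sigma^{-\nu}$. Lemma~\ref{lem:mom} then gives
\begin{equation}\label{key}
\varrho_j\le C_1\sigma^{-\nu}(j/p)^{d/2},\qquad1\le j\le D .
\end{equation}
The rest of the proof uses only \eqref{key}. Take $C=8C_1$ in the definition of $\chi$.

\emph{Part (1).} For a query $f$, put $\mu_0=\E_Qf$ and $\mu_\A=\E_{P_\A}f$. By Lemma~\ref{lem:dens} and the Cauchy--Schwarz inequality,
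\[
\E_\A(\mu_\A-\mu_0)^D=\E_{Q^{\otimes D}}\big[g_D\,(f-\mu_0)^{\otimes D}\big]\le\{\varrho_D\,\mu_0(1-\mu_0)\}^{D/2}.
\]
Since $\chi\le1$, we have $4\varrho_D\le1/(2n)$. As $D$ is even, Markov's inequality shows that with probability at least $1-2^{-D}$ over $\A$,
\[
(\mu_\A-\mu_0)^2\le\frac{\mu_0(1-\mu_0)}{2n}\le\frac{\mu_\A(1-\mu_\A)+|\mu_\A-\mu_0|}{2n}.
\]
In that case $\mu_0$ is a valid answer. Let the oracle return $\mu_0$ whenever it is valid, and $\mu_\A$ otherwise.

Fix the random seed of the algorithm. The answers $\mu_0$ determine a list of at most $T$ queries and an output $\B$, none of which depends on $\A^*$. The actual run follows this list with probability at least $1-T2^{-D}$. Finally, $\|\B-\A^*\|_F\le1/2$ forces $\B\ne0$ and $\ip{\A^*}{\B/\|\B\|_F}^2\ge3/4$. This square has mean $p^{-d}$, so the event has probability at most $2p^{-d}$.

\emph{Part (2).} For a set $S$ of at most $D$ observations, let $g_S$ be $g_{|S|}$ evaluated at those observations, with $g_\emptyset=1$. Expanding $P_\A=Q+(P_\A-Q)$ shows that the marginal of $\mathbb{P}$ on $S$ has density $\sum_{S'\subseteq S}g_{S'}$. If $S'\not\subseteq S$, then $g_{S'}$ is orthogonal to every function of the observations in $S$. Thus $G=\sum_{1\le|S|\le D}g_S$ satisfies
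\[
\E_{\mathbb{P}}F-\E_{\mathbb{Q}}F=\operatorname{Cov}_{\mathbb{Q}}(F,G)
\]
for every $F$ of degree at most $D$. By orthogonality, \eqref{key} and $d\ge2$,
\[
\E_{\mathbb{Q}}G^2\le\sum_{j=1}^D\binom nj\varrho_j^j\le\sum_{j=1}^D\Big(\frac{en\varrho_j}j\Big)^j\le\sum_{j\ge1}\Big(\frac\chi{2D}\Big)^j\le\frac\chi D .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bench}]
Given $|u|$, let $k_\pm$ be the densities of $\pm|u|+\sigma u^2\xi$. In the units of $\xi$, they differ by a shift of $s=2/(\sigma|u|)$. Hence $\int(\sqrt{k_+}-\sqrt{k_-})^2\le Is^2/4$. Conditioning on $|u|$ as well as on $y$ gives
\[
\lambda_1\le\E\Big[u^2\int\frac{(k_+-k_-)^2}{2(k_++k_-)}\Big]\le\E\Big[u^2\int(\sqrt{k_+}-\sqrt{k_-})^2\Big]\le\frac I{\sigma^2}.
\]
Since $(D/p)^{d/2}\le\sigma^{-2}$, Lemma~\ref{lem:mom} with $K=1$ yields \eqref{key} with $\nu=2$. Both conclusions follow as above.
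\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Baby et~al.(2023)]{Baby} Baby, D., Das, A., Nagaraj, D., Netrapalli, P., 2023. Near optimal heteroscedastic regression with symbiotic learning. COLT. arXiv:2306.14288.
\bibitem[Brennan et~al.(2021)]{Brennan} Brennan, M., Bresler, G., Hopkins, S., Li, J., Schramm, T., 2021. Statistical query algorithms and low-degree tests are almost equivalent. COLT.
\bibitem[Compton and Schramm(2026)]{Compton} Compton, S., Schramm, T., 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\bibitem[Damian et~al.(2024)]{Damian} Damian, A., Pillaud-Vivien, L., Lee, J., Bruna, J., 2024. Computational-statistical gaps in Gaussian single-index models. COLT.
\bibitem[Defilippis et~al.(2026)]{Defilippis} Defilippis, L., Krzakala, F., Loureiro, B., Maillard, A., 2026. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
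\bibitem[Devroye et~al.(2016)]{Devroye} Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R., 2016. Sub-Gaussian mean estimators. Ann. Statist. 44.
\bibitem[Devroye and Lugosi(2001)]{DevroyeLugosi} Devroye, L., Lugosi, G., 2001. Combinatorial Methods in Density Estimation. Springer.
\bibitem[Diakonikolas et~al.(2017)]{DKS} Diakonikolas, I., Kane, D., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.
\bibitem[Diakonikolas et~al.(2021)]{DKPPS} Diakonikolas, I., Kane, D., Pensia, A., Pittas, T., Stewart, A., 2021. Statistical query lower bounds for list-decodable linear regression. NeurIPS.
\bibitem[Diakonikolas et~al.(2023)]{DKRS} Diakonikolas, I., Kane, D., Ren, L., Sun, Y., 2023. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS.
\bibitem[Diakonikolas et~al.(2025)]{DGKLP} Diakonikolas, I., Gao, C., Kane, D., Lafferty, J., Pensia, A., 2025. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. NeurIPS.
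\bibitem[Diakonikolas et~al.(2026)]{DGKPX} Diakonikolas, I., Gao, C., Kane, D., Pensia, A., Xie, D., 2026. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem[Fan et~al.(2017)]{FanLiWang} Fan, J., Li, Q., Wang, Y., 2017. Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. J. R. Stat. Soc. B 79. arXiv:1410.2150.
\bibitem[Fan et~al.(2021)]{FanWangZhu} Fan, J., Wang, W., Zhu, Z., 2021. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. Ann. Statist. 49.
\bibitem[Feldman et~al.(2017)]{Feldman} Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y., 2017. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM 64.
\bibitem[Goldberg and Jerrum(1995)]{Goldberg} Goldberg, P., Jerrum, M., 1995. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. 18.
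\bibitem[Han et~al.(2022)]{Han} Han, R., Willett, R., Zhang, A., 2022. An optimal statistical and computational framework for generalized tensor estimation. Ann. Statist. 50.
\bibitem[Li et~al.(2022)]{Li} Li, K., Liu, B., Yang, Y., Wang, L., 2022. Robust low-rank tensor regression via clipping and Huber loss. arXiv:2205.01582.
\bibitem[Li et~al.(2001)]{LLS} Li, Y., Long, P., Srinivasan, A., 2001. Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci. 62.
\bibitem[Luo and Zhang(2024)]{LuoZhang} Luo, Y., Zhang, A., 2024. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. Ann. Statist. 52.
\bibitem[Sun et~al.(2020)]{Sun} Sun, Q., Zhou, W.-X., Fan, J., 2020. Adaptive Huber regression. J. Amer. Statist. Assoc. 115.
\bibitem[Tajdini et~al.(2026)]{Tajdini} Tajdini, A., Lee, J.C.H., Scarlett, J., Jamieson, K., 2026. Optimal linear regression without a variance. arXiv:2611.27983.
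\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
\end{thebibliography}
\end{document}
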